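# Convex Hulls and a Complexity Dichotomy for Relief-based Anesthesiologist Scheduling

Claude

*Autonomous unpublished manuscript*

## Abstract

Sinha, Bansal, Ozaltin and Russell (2026) model the relief of anesthesiologists as a two-stage stochastic program in which each anesthesiologist covers at most $k$ operating rooms. They describe the convex hull of the first-stage constraints for a single anesthesiologist and for a single room. We give a polynomial-size extended formulation of the convex hull of the entire first stage, for every $k$, and show that a description in the original variables can require exponentially large coefficients. We then include handoffs. After projecting onto staffing, coverage and handoff variables, which determine the cost, we describe the convex hull of the whole model for $k=1$ and $k=2$. The problem is solvable in polynomial time in these two cases. It is strongly NP-hard for every fixed $k\ge3$, even with linear relief costs and equally likely scenarios. Finally, we give an efficient polynomial-time approximation scheme for all $k$.

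**Keywords:** OR in health services; Anesthesiologist scheduling; Convex hull; Valid inequalities; Computational complexity

## 1 Introduction

Anesthesiology departments often send their staff home in a prescribed order, so that late finishes are shared fairly. Early relief reduces workload, but it may force a handoff or leave an operating room (OR) uncovered while surgery is under way. Sinha et al. (2026) capture this trade-off in a two-stage stochastic program, Stochastic Anesthesiologist Scheduling with Handoffs (`SASH`).

Their main polyhedral results are two convex hull descriptions. The first retains the capacity $k$, but it has only one anesthesiologist and hence no relief order. The second retains the relief order, but it has only one OR, so the capacity plays no role. Neither includes handoffs. This leaves three questions. What is the convex hull when capacity and relief order interact? Can handoffs be included? How hard is `SASH`? This paper addresses all three.

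Section 2 discusses related work. Section 3 states the model and an aggregated reformulation. Section 4 derives the convex hulls, and Section 5 determines the complexity of `SASH`. Section 6 concludes. The longer proofs are in Appendix A.

## 2 Literature Review

Section 2.1 covers provider scheduling and Section 2.2 the methods we build on. Section 2.3 lists the contributions.

### 2.1 Provider Scheduling with Handoffs

Sinha et al. (2025a) study nurse anesthetist handovers and describe the convex hull of a subset of their second-stage constraints. Sinha et al. (2025b) give a monolithic reformulation of an anesthesiologist scheduling model with handoffs. The closest work is Sinha et al. (2026), whose Propositions 4 and 6 are the two hull descriptions mentioned above. We know of no earlier description of the full first-stage hull of `SASH`, and no earlier classification of its complexity.

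### 2.2 Polyhedral and Network Methods

Our first-stage formulation applies disjunctive programming (Balas 1998) to each period, as Sinha et al. (2026) do for a single anesthesiologist. For one period, fixed fractional relief times and $k=1$, it is essentially the linear program of Cho and Sahni (1981) for preemptive open shops. We join the periods by the threshold decomposition of an order polytope (Stanley 1986); see Conforti and Pashkovich (2016) for a general theory of such compositions. Our coefficient bound adapts the encoding of linear systems by three-layer transportation problems due to De Loera and Onn (2006).

Flow models for interchangeable servers are classical (Arkin and Silverberg 1987, Chrobak et al. 1991). In `SASH`, however, servers leave in groups of $k$ at times that must be chosen. We treat $k=2$ with the matching theorem of Edmonds and Johnson (1970). The resulting boundary between $k=2$ and $k=3$ parallels the one for general factors (Cornuéjols 1988). The work in our hardness proof lies in creating the required choices from the restricted costs that `SASH` allows.

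### 2.3 Contributions

i. We give an exact polynomial-size extended formulation of the first-stage hull for any number of anesthesiologists and ORs and any $k$ (Proposition 2). Both hull results of Sinha et al. (2026) are special cases. We also describe its projection onto relief and coverage variables explicitly (Proposition 3), and show that the original variables can require exponential coefficients (Proposition 4).

ii. We project the whole model exactly onto staffing, coverage and handoff variables (Proposition 1), and describe the hull of this projection for $k\le2$ (Proposition 5). For each fixed $k\ge2$, this hull has no polynomial-size extended formulation (Proposition 6).

iii. We show that `SASH` is polynomial for $k\le2$ and strongly NP-hard for every fixed $k\ge3$ (Proposition 7). It has an efficient polynomial-time approximation scheme for all $k$ (Proposition 8).

## 3 Model Formulation

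Let $I=\{1,\dots,n\}$ be the anesthesiologists in relief order, $J$ a set of $m$ ORs, and $T=\{1,\dots,H\}$ the periods. Relief at the end of period $t$ costs $c^r_t$, which is non-negative and non-decreasing in $t$. A handoff costs $c^h\ge0$, and an active OR left uncovered costs $c^u\ge0$ per period. Each scenario $\omega$ in an explicit finite list specifies the last active period $\bar t_j(\omega)$ of OR $j$. Put $q_{j,t}=\Pr(\bar t_j\ge t)$.

Variable $x_{i,t}$ indicates relief of $i$ at the end of period $t$, variable $y_{i,j,t}$ assigns $i$ to OR $j$, and $\eta_{j,t}$ records a handoff. We abbreviate $z_{i,t}=\sum_{\tau\ge t}x_{i,\tau}$, which indicates that $i$ is on duty in period $t$. Indices range over all values for which the variables exist. Sinha et al. (2026, Propositions 1 and 2) show that `SASH` is equivalent to:

$$
\begin{aligned}
(\texttt{ReF})\quad \text{Min}\ \ &\sum_{i,t}c^r_tx_{i,t}+c^h\sum_{j,\,t<H}q_{j,t+1}\eta_{j,t}+c^u\sum_{j,t}q_{j,t}\Big(1-\sum_iy_{i,j,t}\Big)&&\text{(1a)}\\
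\text{subject to: }&\textstyle\sum_iy_{i,j,t}\le1&&\text{(1b)}\\
&\textstyle\sum_tx_{i,t}=1&&\text{(1c)}\\
&z_{i,t}\le z_{i+1,t}&&\text{(1d)}\\
&\textstyle\sum_jy_{i,j,t}\le kz_{i,t}&&\text{(1e)}\\
&\mathbf x,\mathbf y\text{ binary}&&\text{(1f)}\\
&\eta_{j,t}\ge y_{i,j,t}-y_{i,j,t+1},\quad\eta_{j,t}\ge0.&&\text{(1g)}
\end{aligned}
$$

Let $\mathcal P$ be the first-stage set (1b)–(1f). Sinha et al. (2026) show that the linear relaxation of $\mathcal P$, together with

$$\sum_{i'\le i}y_{i',j,t}\le z_{i,t},\tag{2}$$

describes $\operatorname{conv}(\mathcal P)$ when $n=1$ or $m=1$.

The objective depends only on $\boldsymbol\eta$, the staffing levels $N_t=\sum_iz_{i,t}$, and the coverage variables $u_{j,t}=\sum_iy_{i,j,t}$. With $c^r_0=0$, consider:

$$
\begin{aligned}
(\texttt{AgF})\quad\text{Min}\ \ &\sum_t(c^r_t-c^r_{t-1})N_t+c^h\sum_{j,\,t<H}q_{j,t+1}\eta_{j,t}+c^u\sum_{j,t}q_{j,t}(1-u_{j,t})&&\text{(3a)}\\
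\text{subject to: }&n=N_1\ge N_2\ge\dots\ge N_H\ge0&&\text{(3b)}\\
&\textstyle\sum_ju_{j,t}\le kN_t&&\text{(3c)}\\
&\eta_{j,t}\ge u_{j,t}-u_{j,t+1},\quad\eta_{j,t}\ge0&&\text{(3d)}\\
&\mathbf N\text{ integer},\quad\mathbf u\text{ binary}.&&\text{(3e)}
\end{aligned}
$$

Let $\mathcal G$ be its feasible set and $\tilde{\mathcal G}$ its linear relaxation.

**Proposition 1.** *The image of the feasible set of `ReF` under $(\mathbf x,\mathbf y,\boldsymbol\eta)\mapsto(\mathbf N,\mathbf u,\boldsymbol\eta)$ is exactly $\mathcal G$. The map preserves cost, and a preimage can be found in polynomial time.*

*Proof.* The two objectives agree by summation by parts. For a solution of `ReF`, constraints (3b), (3c) and (3e) are immediate. If $u_{j,t}=1$ and $u_{j,t+1}=0$, then (1g) for the anesthesiologist covering $j$ in period $t$ gives $\eta_{j,t}\ge1$. Hence (3d) holds.

Conversely, take a point of $\mathcal G$ and put the last $N_t$ anesthesiologists on duty in period $t$. This defines $\mathbf x$. We construct $\mathbf y$ backward in time. In period $H$, assign the covered ORs arbitrarily, with at most $k$ per anesthesiologist on duty. In period $t<H$, give each OR covered in both $t$ and $t+1$ the anesthesiologist it has in $t+1$, who is also on duty in $t$. Assign the other ORs covered in $t$ to unused capacity, which suffices by (3c). Now $y_{i,j,t}-y_{i,j,t+1}=1$ only if $u_{j,t}-u_{j,t+1}=1$, so (3d) implies (1g). □

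Thus `AgF` has $O(mH)$ variables and constraints, regardless of the numbers of scenarios and anesthesiologists. The proof also shows that some optimal schedule never passes an OR directly from one anesthesiologist to another.

## 4 Valid Inequalities and Convex Hulls

### 4.1 The First Stage

Put $z_{0,t}=0$ and $\lambda_{s,t}=z_{s,t}-z_{s-1,t}$ for $s\in I$. At a point of $\mathcal P$, we have $\lambda_{s,t}=1$ exactly when the set on duty in period $t$ is $\{s,\dots,n\}$. Introduce variables $v^s_{i,j,t}$ for $1\le s\le i\le n$.

**Proposition 2.** *For all $n,m,H$ and $k$, $\operatorname{conv}(\mathcal P)$ is the projection onto $(\mathbf x,\mathbf y)$ of the following system of size $O(n^2mH)$:*

$$
\begin{aligned}
&\text{(1c)},\ \text{(1d)},\quad\mathbf x\ge0,\quad\mathbf v\ge0,&&\text{(4a)}\\
&\textstyle y_{i,j,t}=\sum_{s\le i}v^s_{i,j,t},&&\text{(4b)}\\
&\textstyle\sum_{i\ge s}v^s_{i,j,t}\le\lambda_{s,t},&&\text{(4c)}\\
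&\textstyle\sum_jv^s_{i,j,t}\le k\lambda_{s,t}.&&\text{(4d)}
\end{aligned}
$$

*Proof.* A point of $\mathcal P$ satisfies (4) with $v^s_{i,j,t}=\lambda_{s,t}y_{i,j,t}$. Conversely, given a solution of (4), we construct a random point of $\mathcal P$ with mean $(\mathbf x,\mathbf y)$.

Draw $\alpha$ uniformly from $(0,1)$, and let $Z_{i,t}=1$ if $\alpha\le z_{i,t}$ and $Z_{i,t}=0$ otherwise. Then $Z_{i,1}=1$, and $Z_{i,t}$ is non-increasing in $t$ and non-decreasing in $i$. With $Z_{i,H+1}=0$, the binary variables $X_{i,t}=Z_{i,t}-Z_{i,t+1}$ satisfy (1c) and (1d) and have mean $x_{i,t}$. The set on duty in period $t$ is $\{s,\dots,n\}$ with probability $\lambda_{s,t}$, and is empty with the remaining probability.

Let $B_s$ be the polytope of non-negative $I\times J$ matrices that vanish in rows $i<s$, have row sums at most $k$, and have column sums at most $1$. It is integral, because its constraint matrix is that of a bipartite graph. If $\lambda_{s,t}>0$, then (4c) and (4d) put the matrix $(v^s_{i,j,t}/\lambda_{s,t})_{i,j}$ in $B_s$. This matrix is therefore the mean of a distribution on the integer points of $B_s$. If $\lambda_{s,t}=0$, the variables $v^s_{i,j,t}$ vanish.

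In each period, draw the assignment from the distribution belonging to the set on duty, and assign nothing if that set is empty. The resulting point lies in $\mathcal P$, and its assignment has mean $\mathbf y$ by (4b). □

For $n=1$, we have $\mathbf v=\mathbf y$ and (4) is the single-anesthesiologist hull of Sinha et al. (2026). For $m=1$, (4d) is redundant, and eliminating $\mathbf v$ by Hall's condition gives (2) and their single-OR hull. In general, capacity and relief order interact and produce further inequalities. We write $a^+=\max\{a,0\}$.

**Proposition 3.** *For each $i\in I$, $A\subseteq J$ and $t\in T$, the inequality*

$$\sum_{i'\le i}\sum_{j\in A}y_{i',j,t}\le\sum_{i'\le i}\min\big\{k,\,(|A|-k(i-i'))^+\big\}\,z_{i',t}\tag{5}$$

*is valid for $\mathcal P$. The projection of $\operatorname{conv}(\mathcal P)$ onto $(\mathbf x,\mathbf u)$ is described by (1c), (1d), $\mathbf x,\mathbf u\ge0$, and the inequalities (5) with $i=n$.*

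*Proof.* If exactly $p$ of the anesthesiologists $1,\dots,i$ are on duty, they are the last $p$. The right-hand side then equals $\min\{|A|,kp\}$, which bounds the left-hand side.

For the second claim, fix $\mathbf x$. By Proposition 2, the periods can be treated separately, and the feasible vectors $(u_{j,t})_j$ form the Minkowski sum $\sum_s\lambda_{s,t}U_s$. Here
$$U_s=\Big\{\mathbf u\in[0,1]^J:\sum_ju_j\le k(n-s+1)\Big\}$$
is the set of column-sum vectors of $B_s$. It is the polymatroid with rank function $g_s(A)=\min\{|A|,k(n-s+1)\}$. The rank function of a Minkowski sum of polymatroids is the sum of their rank functions (Schrijver 2003, Chapter 44). Summation by parts turns $\sum_s\lambda_{s,t}g_s(A)$ into the right-hand side of (5) with $i=n$. □

Inequality (2) is the case $|A|=1$. Since the right-hand side of (5) depends on $A$ only through $|A|$, the family can be separated by sorting. Example 1 shows that it is stronger than (2).

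**Example 1.** *Let $n=2$, $m=3$, $H=2$ and $k=2$. Set $x_{1,1}=x_{1,2}=1/2$ and $x_{2,2}=1$. Set $y_{1,j,2}=1/3$ and $y_{2,j,2}=2/3$ for all $j$, and set the other variables to zero. This point satisfies the linear relaxation of $\mathcal P$ and (2). It violates (5) for $i=2$, $A=J$ and $t=2$, which requires $3\le z_{1,2}+2z_{2,2}=5/2$.*

No family with small coefficients can complete the description in the original variables.

**Proposition 4.** *For all integers $k,R\ge1$, there is an instance with $H=2$ and $n,m=O(kR)$ such that every linear system with integer data describing $\operatorname{conv}(\mathcal P)$ in the variables $(\mathbf x,\mathbf y)$ has a coefficient of absolute value at least $2^{R-2}$.*

The proof is in Appendix A. It constructs a point with denominator $6$ that lies outside $\operatorname{conv}(\mathcal P)$ but exponentially close to it.

### 4.2 The Whole Model

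We now include handoffs. Define a directed graph with nodes $h_0,\dots,h_H$ and nodes $(j,t)$ for $j\in J$ and $1\le t<H$. We also write $(j,0)$ for $h_0$ and $(j,H)$ for $h_H$. Each arc $a$ carries the linear expression $f_a$ shown in Table 1. Put $d_t=N_t-N_{t+1}$, with $N_{H+1}=0$.

Table 1: Arcs of the coverage network

| Type | Arc | Value $f_a$ | Range |
|---|---|---|---|
| coverage | $(j,t-1)\to(j,t)$ | $u_{j,t}$ | $t\le H$ |
| idle | $h_{t-1}\to h_t$ | $kN_t-\sum_ju_{j,t}$ | $t\le H$ |
| handoff | $(j,t)\to h_t$ | $\eta_{j,t}$ | $t<H$ |
| pickup | $h_t\to(j,t)$ | $\eta_{j,t}-u_{j,t}+u_{j,t+1}$ | $t<H$ |

**Lemma 1.** *The map $(\mathbf N,\mathbf u,\boldsymbol\eta)\mapsto(\mathbf f,\mathbf d)$ is a linear bijection from $\tilde{\mathcal G}$ onto the set of $(\mathbf f,\mathbf d)\ge0$ with $f_a\le1$ on coverage arcs and*

$$\text{net inflow}=\begin{cases}-kn&\text{at }h_0,\\ kd_t&\text{at }h_t,\ t\ge1,\\ 0&\text{at all other nodes.}\end{cases}\tag{6}$$

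*The map and its inverse preserve integrality.*

*Proof.* Substituting the values in Table 1 verifies (6). Conversely, given $(\mathbf f,\mathbf d)$, read $\mathbf u$ and $\boldsymbol\eta$ from the coverage and handoff arcs, and put $N_t=\sum_{\tau\ge t}d_\tau$. The equation at $(j,t)$ gives the pickup value in Table 1. The nodes with time index at least $t$ are entered only by the coverage and idle arcs of period $t$, and no arc leaves them. Summing their equations gives the idle value in Table 1. For $t=1$, comparison with the equation at $h_0$ gives $N_1=n$. Non-negativity of $\mathbf d$, of the idle values and of the pickup values gives the remaining inequalities of (3b)–(3d). □

For a node set $U$, let $\delta(U)$ be the set of arcs with exactly one end in $U$.

**Proposition 5.** *If $k=1$, then $\operatorname{conv}(\mathcal G)=\tilde{\mathcal G}$. If $k=2$, then $\operatorname{conv}(\mathcal G)$ consists of the points of $\tilde{\mathcal G}$ satisfying*

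$$\sum_{a\in\delta(U)\setminus F}f_a+\sum_{a\in F}(1-f_a)\ge1\tag{7}$$

*for every node set $U$ and every set $F\subseteq\delta(U)$ of coverage arcs with $|F|$ odd.*

The proof uses the following theorem (Edmonds and Johnson 1970; Schrijver 2003, Chapter 36). Let $\mathbf M$ be an integer matrix in which the absolute values in each column sum to at most $2$. Let $\mathbf b$ be an integer vector and $\kappa_a\in\mathbb Z_+\cup\{\infty\}$. For a row set $U$, let $\delta(U)$ consist of the columns whose entries in $U$ have odd sum. Then the integer hull of $\{\mathbf f:\mathbf{Mf}=\mathbf b,\ 0\le\mathbf f\le\boldsymbol\kappa\}$ is obtained by adding
$$\sum_{a\in\delta(U)\setminus F}f_a+\sum_{a\in F}(\kappa_a-f_a)\ge1$$
for all $U$ and $F\subseteq\delta(U)$ such that $b(U)+\kappa(F)$ is finite and odd. A linear function can be optimized over the integer points in polynomial time.

*Proof of Proposition 5.* For fixed integer $(\mathbf N,\mathbf u)$, the vector $\boldsymbol\eta$ ranges over an orthant with integer apex. Hence $\operatorname{conv}(\mathcal G)$ is the integer hull of $\tilde{\mathcal G}$, and by Lemma 1 we may work with (6).

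Move the terms $kd_t$ to the left-hand side. Each arc column has one entry $1$ and one entry $-1$, and the column of $d_t$ has the single nonzero entry $-k$. For $k=1$, this matrix is totally unimodular. For $k=2$, the quoted theorem applies. The right-hand side is even, no column $d_t$ belongs to any $\delta(U)$, and the only finite upper bounds are the unit bounds on coverage arcs. The inequalities of the theorem are therefore exactly (7). □

Example 2 shows that (7) is not implied by the exact first-stage hull and the handoff constraints.

**Example 2.** *Let $n=1$, $m=3$, $H=2$, $k=2$ and $x_{1,1}=x_{1,2}=1/2$. Take $(y_{1,j,1})_j=(1,\frac12,\frac12)$, $(y_{1,j,2})_j=(0,\frac12,\frac12)$ and $(\eta_{j,1})_j=(1,0,0)$. This point satisfies (4) and (1g). Let $U=\{h_1,(1,1)\}$, and let $F$ contain only the coverage arc of OR $1$ in period $1$. Then (7) reduces to*
$$u_{1,1}+u_{2,1}+u_{3,1}\le1+N_2+\eta_{2,1}+\eta_{3,1},$$
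*which is violated because $2>3/2$.*

Family (7) has exponential size, and auxiliary variables cannot avoid this.

**Proposition 6.** *For each fixed $k\ge2$, there are instances with $m=kn$ and $H=O(n^3)$ for which every linear extended formulation of $\operatorname{conv}(\mathcal G)$ has $2^{\Omega(n)}$ inequalities.*

*Proof.* Let $J$ consist of a set $V$ of $2n$ ORs and $n$ labelled groups of $k-2$ further ORs. For each pair in $V$ and each group, create a period $t$, and let $S_t$ be the union of that pair and that group. Add one final period $H$.

Consider the face of $\operatorname{conv}(\mathcal G)$ on which all idle and pickup values vanish, $u_{j,H}=0$ for all $j$, and $\eta_{j,t}=0$ for $j\notin S_t$. At a point of $\mathcal G$ in this face, every OR is covered from period $1$ until some period $t<H$. Exactly $kd_t$ ORs lose coverage after period $t$, and all of them lie in the $k$-element set $S_t$. Thus the sets $S_t$ with $d_t=1$ partition $J$. Every such partition arises from a point of the face.

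For each pair in $V$, sum $d_t$ over the periods of that pair. This maps the face linearly onto the perfect matching polytope of the complete graph on $V$. Every extended formulation of that polytope has $2^{\Omega(n)}$ inequalities (Rothvoss 2017). □

## 5 Computational Complexity

**Proposition 7.** *(a) For $k\le2$, `SASH` is solvable in polynomial time.*

*(b) Fix $k\ge3$ and positive rationals $c^r,c^h,c^u$ with $c^r<kc^u$. Then `SASH` with $c^r_t=tc^r$ and equally likely scenarios is strongly NP-hard.*

Part (a) follows from Proposition 1, Lemma 1 and the algorithmic part of the Edmonds–Johnson theorem. Part (b) is proved in Appendix A. Since the costs are fixed, the reduction must encode an exact cover problem through the duration distributions. Part (b) applies to $k=3$ with each of the nine cost settings in the main experiments of Sinha et al. (2026).

The projection in Proposition 1 is essential to part (a), as the next result shows.

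**Corollary 1.** *For every fixed $k\ge1$, minimizing an arbitrary linear function over (1b)–(1g) is NP-hard.*

*Proof.* Take an instance from Proposition 7(b) with $n$ anesthesiologists of capacity $3k$. Replace them by $3n$ anesthesiologists of capacity $k$ with relief costs $c^r_t/3$. Add to the objective a sufficiently large multiple of the non-negative integer $\sum_{i\le n}\sum_t(z_{3i,t}-z_{3i-2,t})$. This forces each consecutive group of three to be relieved together, which means that every $N_t$ is a multiple of $3$. By Proposition 1, the resulting problem is equivalent to the original one. □

In the hard instances, the objective values of integer solutions are polynomially bounded and have a polynomially bounded common denominator. Hence there is no fully polynomial-time approximation scheme unless P = NP. An efficient scheme does exist.

**Proposition 8.** *For any instance of `SASH` and any integer $p\ge1$, a schedule costing at most $(1+1/p)^2$ times the optimum can be found using at most $Hp^{2p}$ minimum-cost flow computations.*

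*Proof.* We first describe a rounding step. Fix a period $\tau$ and feasible integer values of $d_t$ for $t>\tau$, and minimize (3a) over $\tilde{\mathcal G}$ subject to these values. By Lemma 1, this is a minimum-cost flow problem in which $kd_t$ is the flow from $h_t$ to a sink. It has an optimal solution with $\mathbf u$ and $\boldsymbol\eta$ integer. Rounding every $N_t$ up gives a point of $\mathcal G$. Only levels with $t\le\tau$ change, so the cost rises by at most $c^r_\tau$.

Let an optimal schedule have cost $\mathrm{OPT}$ and relief times $t_1\le\dots\le t_n$. Put $C=c^r_{t_n}\le\mathrm{OPT}$. Form the grid of periods $\max\{t:c^r_t\le\ell C/p^2\}$ for $\ell=1,\dots,p^2$, omitting those that do not exist. Postpone each of the last $\min\{p,n\}$ relief times to the first grid period not earlier than it. This preserves feasibility and adds at most $C/p^2$ per anesthesiologist. The new cost is thus $\mathrm{OPT}'\le(1+1/p)\mathrm{OPT}$.

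Enumerate $C$ and the postponed times. There are at most $Hp^{2p}$ choices, and we return the best schedule found. Consider the correct choice. If $n\le p$, all of $\mathbf d$ is known, and one integral flow gives a schedule of cost at most $\mathrm{OPT}'$. Otherwise, let $\tau$ be the earliest of the $p$ postponed times. Then $d_t$ is known for $t>\tau$, and $pc^r_\tau\le\mathrm{OPT}'$. The rounding step gives cost at most $\mathrm{OPT}'+c^r_\tau\le(1+1/p)\mathrm{OPT}'$. □

## 6 Conclusion

The first stage of `SASH` has a compact exact formulation for every capacity, although its facets can have exponentially large coefficients. Once handoffs are included, the capacity determines the difficulty. The model is a flow problem for $k=1$, a matching problem for $k=2$, and strongly NP-hard for $k\ge3$, where it can still be approximated to any fixed accuracy.

These results are theoretical, and we have not tested the formulations on hospital data. A natural next step is to compare `AgF`, strengthened by (5) with $i=n$ and the accompanying $\mathbf x$ variables, with the formulation of Sinha et al. (2026). Proposition 1 relies on anesthesiologists being interchangeable and starting together, so specialty restrictions and staggered starts require further work.

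## Appendix A: Proofs of Propositions

### Proof of Proposition 4

*Step 1: a linear system.* For a parameter $\vartheta\in[0,1]$, consider variables $a_i,b_i,e_i\in[0,1]$, $i=1,\dots,R$, and equations of three types:

- Type 1: $a_i+e_i=1$.
- Type 2: $b_i+e_i=1$.
- Type 3: $a_1+b_1=1$; $\ e_i+a_{i+1}+b_{i+1}=1$ for $i<R$; and $e_R=1-\vartheta$.

These force $a_i=b_i=1-e_i=2^{-i}$, so they are solvable exactly when $\vartheta=2^{-R}$.

Give each variable $\xi$ a copy $\xi^*\in[0,1]$. For each equation $\sum_{\xi\in E}\xi=\beta$, add $\sum_{\xi\in E}\xi^*=|E|-\beta$ with the same type. Also add $b_i+b_i^*=1$ as type 1 and $a_i+a_i^*=1$ as type 2. Taking $\xi^*=1-\xi$ shows that solvability is unchanged. Now each of the $6R$ variables occurs in exactly one equation of each type, and the right-hand sides of each type sum to $3R$. In every equation, both $\beta$ and $|E|-\beta$ lie in $[0,2]$.

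*Step 2: a point of the scheduling space.* Create one *main* anesthesiologist per variable and one OR per equation. Give each main anesthesiologist $2k-1$ private ORs. Define a matrix $\mathbf Y$ whose main rows have entry $1/2$ in the ORs of their three equations, $3/2$ in their private ORs, and $0$ elsewhere. Each main row sums to $3k$.

Give each OR $j$ three targets $\mu_j^1,\mu_j^2,\mu_j^3\in[0,1]$, with superscripts read modulo $3$. For a private OR, all three are $1/2$. For an equation $\sum_{\xi\in E}\xi=\beta$ of type $\ell$, put
$$(\mu_j^\ell,\mu_j^{\ell+1},\mu_j^{\ell+2})=\big(\beta/2,\ (|E|-\beta)/2,\ 0\big).$$
The main entries of column $j$ sum to $\mu_j^1+\mu_j^2+\mu_j^3$. For each $\ell$,
$$\sum_j\mu_j^\ell=\tfrac{3R}2+\tfrac{3R}2+\tfrac{6R(2k-1)}2=6Rk.\tag{8}$$

For each OR $j$ and each $\ell\in\{1,2\}$, add an anesthesiologist of *class* $\ell$ whose row of $\mathbf Y$ has entry $1-\mu_j^\ell$ in column $j$ and zeros elsewhere. Main anesthesiologists have class $3$. Order the anesthesiologists by class. Then $n,m=O(kR)$. Define a point $\mathbf p(\vartheta)=(\mathbf x,\mathbf y)$ by setting $x_{i,2}=1-x_{i,1}=\ell/3$ for class $\ell$, $y_{i,j,1}=0$, and $y_{i,j,2}=Y_{i,j}/3$.

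*Step 3: membership.* By Proposition 2, $\mathbf p(\vartheta)\in\operatorname{conv}(\mathcal P)$ exactly when $\mathbf Y=\mathbf Y^1+\mathbf Y^2+\mathbf Y^3$, where each layer $\mathbf Y^\ell\ge0$ has row sums at most $k$, has column sums at most $1$, and vanishes on classes below $\ell$.

Suppose such layers exist. Each main row sums to exactly $k$ in each layer, so the main rows total $6Rk$ in each layer. The class 1 rows lie wholly in $\mathbf Y^1$. Hence the main entries of column $j$ in $\mathbf Y^1$ sum to at most $\mu_j^1$, and (8) forces equality for all $j$. Every column of $\mathbf Y^1$ is then full, so the class 2 rows lie wholly in $\mathbf Y^2$. The same argument gives main column sums $\mu_j^2$ in $\mathbf Y^2$, which leaves $\mu_j^3$ in $\mathbf Y^3$.

In particular, a private OR receives $1/2$ from its main row in each layer. The entry of variable $\xi$ in its equation of type $\ell$ splits as $\xi^\ell/2$ in layer $\ell$ and $(1-\xi^\ell)/2$ in layer $\ell+1$, for some $\xi^\ell\in[0,1]$. Its row sum in layer $\ell$ is
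$$\tfrac{2k-1}2+\tfrac{\xi^\ell}2+\tfrac{1-\xi^{\ell-1}}2=k,$$
so $\xi^1=\xi^2=\xi^3$. The column sums say that these common values solve the system of Step 1. Conversely, a solution of that system defines valid layers by the same formulas. Hence $\mathbf p(\vartheta)\in\operatorname{conv}(\mathcal P)$ exactly when $\vartheta=2^{-R}$.

*Step 4: coefficients.* The vector $6\mathbf p(0)$ is integer. The parameter occurs in only two equations, so at most four coordinates of $\mathbf p(\vartheta)$ depend on it. Each of these is affine in $\vartheta$ with slope at most $1/6$ in absolute value.

Any description with integer data contains an inequality $\boldsymbol\pi^\top\mathbf p\le\pi_0$ that $\mathbf p(0)$ violates, necessarily by at least $1/6$. Since $\mathbf p(2^{-R})$ satisfies it,
$$\tfrac16\le\boldsymbol\pi^\top\big(\mathbf p(0)-\mathbf p(2^{-R})\big)\le\tfrac46\,2^{-R}\|\boldsymbol\pi\|_\infty.$$
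Therefore $\|\boldsymbol\pi\|_\infty\ge2^{R-2}$. □

### Proof of Proposition 7(b)

*Step 1: the source problem.* We are given a set $J$ of $m=kn$ elements and $k$-element subsets $S_1,\dots,S_K$, with each element in at least one and at most three subsets. The question is whether some of the subsets partition $J$. For $k=3$, this is NP-complete (Garey and Johnson 1979, problem SP2).

For $k>3$, take $k$ disjoint copies of an instance with triples. For each triple $e$ and each $\nu=1,\dots,k-3$, create a new set of $k$ new elements $(e,\nu,1),\dots,(e,\nu,k)$. Add the elements $(e,1,g),\dots,(e,k-3,g)$ to the $g$th copy of $e$. Each new element lies in two sets. A partition of the new instance restricts to a partition of the first copy. Conversely, a partition of the original instance can be used in all copies and completed by the new sets belonging to unused triples. So the problem is NP-complete for every fixed $k\ge3$.

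*Step 2: the instance.* The elements are the ORs, and there are $n$ anesthesiologists. Put
$$\rho=\frac{c^r}{kc^u}\in(0,1),\qquad\theta=\frac{c^u}{c^h},\qquad\gamma=c^u(1-\rho),\qquad L=\lceil c^h/\gamma\rceil.$$
Let $M$ be the least integer exceeding $(1+\theta K)^2/\rho$, and put $H=L+K+\lceil M/\theta\rceil$.

Call period $L+e$ *good* for OR $j$ if $j\in S_e$. Let $b_1<\dots<b_g$ be the good periods of $j$, so $1\le g\le3$, and put $b_{g+1}=H$. Define
$$A_1=1,\qquad A_{\nu+1}=A_\nu\big(1+\theta(b_{\nu+1}-b_\nu)\big)\quad(\nu<g).$$
Set $a_{j,t}=0$ for $t\le b_1$, and $a_{j,t}=A_\nu$ for $b_\nu<t\le b_{\nu+1}$. This sequence is non-decreasing and at most $(1+\theta K)^2$. Finally, put
$$q_{j,t}=\begin{cases}1,&t\le L,\\ \rho-a_{j,t}/M,&t>L.\end{cases}$$

These numbers are positive and non-increasing in $t$. Because the costs are fixed and $g\le3$, they have a common denominator $D=O(K^2)$. They are realized by $D$ equally likely scenarios, with $\bar t_j(\omega)=\max\{t:q_{j,t}\ge\omega/D\}$ for $\omega=1,\dots,D$. One surgery per OR, starting in period $1$, suffices. All numerators and denominators in the instance are polynomially bounded.

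*Step 3: the cost of one OR.* By Proposition 1, we may work with `AgF` and take $\eta_{j,t}=(u_{j,t}-u_{j,t+1})^+$. Its objective is then
$$c^u\sum_{j,t}q_{j,t}+\frac{c^r}k\sum_t\Big(kN_t-\sum_ju_{j,t}\Big)+\sum_j\Phi_j,\tag{9}$$
where
$$\Phi_j=-\gamma\sum_{t\le L}u_{j,t}+\frac{c^u}M\sum_{t>L}a_{j,t}u_{j,t}+c^h\sum_{t<H}q_{j,t+1}(u_{j,t}-u_{j,t+1})^+.$$
Put $\Phi^*=-L\gamma+c^h(\rho-1/M)$, which is negative because $L\gamma\ge c^h$. We claim that $\Phi_j\ge\Phi^*$, with equality exactly when OR $j$ is covered in periods $1,\dots,b$ and no others, for some good $b$.

For $L\le b<H$, define
$$\psi(b)=c^u\sum_{t\le b}a_{j,t}-c^ha_{j,b+1}.$$
Then $\psi(b)=0$ for $b<b_1$, and $\psi(b_1)=-c^h$. For $b_\nu<b<b_{\nu+1}$, we have $\psi(b)=\psi(b_\nu)+c^u(b-b_\nu)A_\nu>\psi(b_\nu)$. For $\nu<g$,
$$\psi(b_{\nu+1})-\psi(b_\nu)=c^u(b_{\nu+1}-b_\nu)A_\nu-c^h(A_{\nu+1}-A_\nu)=0.$$
Hence $\psi(b)\ge-c^h$, with equality exactly at the good periods.

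Split the covered periods of $j$ into maximal runs, so that $\Phi_j$ is the sum of their costs. A run starting after $L$ has positive cost: it either ends with a handoff of positive probability or contains period $H$, where $a_{j,H}\ge1$. There are four cases.

1. No period up to $L$ is covered. Then $\Phi_j\ge0>\Phi^*$.

2. Some run ends before $L$. Its handoff costs $c^h$, so $\Phi_j\ge-L\gamma+c^h>\Phi^*$.

3. The first run is $[s,H]$ with $s\le L$. Since $a_{j,t}\ge1$ for $t>L+K$,
$$\Phi_j\ge-L\gamma+c^u(H-L-K)/M\ge-L\gamma+c^h>\Phi^*.$$

4. The first run is $[s,b]$ with $s\le L\le b<H$. It costs
$$(s-1)\gamma-L\gamma+c^h\rho+\psi(b)/M\ge\Phi^*,$$
with equality exactly when $s=1$ and $b$ is good. Any later run starts after $L$ and adds a positive cost.

This proves the claim.

*Step 4: equivalence.* The middle term of (9) is non-negative by (3c). So the optimum is at most $c^u\sum_{j,t}q_{j,t}+m\Phi^*$ exactly when some solution has two properties: each OR is covered precisely from period $1$ through one of its good periods, and $\sum_ju_{j,t}=kN_t$ for all $t$.

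In such a solution, the number of ORs whose coverage ends in period $L+e$ is $kd_{L+e}$, and all of them belong to $S_e$. They are therefore either none or all of $S_e$, and the sets with $d_{L+e}=1$ partition $J$.

Conversely, given a partition, take each chosen set $S_e$, cover its ORs in periods $1,\dots,L+e$, and relieve one anesthesiologist at the end of period $L+e$. This solution has both properties. □
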